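\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\Kt}{\widetilde{K}}
\newcommand{\Lp}{\mathcal{L}^{\mathrm{Prop}}}
\newcommand{\Ls}{\mathcal{L}^{\mathrm{SGPR}}}
\newcommand{\Lz}{\mathcal{L}^{0}}

\title{Sharp Thresholds for Feature Detection by Hyperparameter Gradients in Nystr\"om Kernel Ridge Regression on the Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
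Nystr\"om solvers fit kernel models with few centers, and one can tune a lengthscale for every feature by differentiating through the same approximation. We ask how many centers are needed for the gradient at initialization to point at the relevant features. We consider the Gaussian kernel, $n$ uniform samples from $\{\pm1\}^d$, $m$ centers drawn from the samples, and a parity target of order $k\ge3$ in Gaussian noise, with signal-to-noise ratio $d^{-\alpha}$.

At the usual initialization, for $m=d^\beta$ with non-integer $\beta<k-1$ and $n$ polynomially below $d^k$, we find the exact threshold exponent. It depends on $n$ and $m$ only through $\sqrt{m\min\{n,d^{\lceil\beta\rceil}\}}$, so samples beyond $dm$ do not help. Above the threshold, the regularized risk penalized by the effective dimension ranks the relevant features first. Below it, for every $\alpha>0$, each relevant feature has an asymptotically uniform rank. This failure holds for every symmetric label-free penalty, including that of sparse Gaussian processes, and for the criterion of Meanti et al. As $\alpha\to0$, the critical number of centers is $d^{\lceil 2k/3\rceil-1}$.

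We then show that starting from lengthscales $d^{1/4}$ instead of $d^{1/2}$ lets samples replace centers: for $0<\alpha<\beta$ the threshold becomes $nm=d^{k-1+2\alpha}$. From this initialization, greedy tuning learns any fixed sparse function of leap at most $k$ and known sparsity once $nm\ge d^{k-1+\varepsilon}$.
\end{abstract}

\section{Introduction}

A fixed isotropic kernel cannot exploit the fact that a target depends on few features. On the hypercube, kernel ridge regression (KRR) needs about $d^k$ samples to learn a product of $k$ coordinates \citep{mei22}. The classical remedy is automatic relevance determination, in which each feature has its own lengthscale and the lengthscales are tuned on the data \citep{neal96,chapelle02}.

\citet{meanti22} made gradient-based tuning practical for large datasets. They differentiate a penalized risk of Nystr\"om KRR (N-KRR), with far fewer centers $m$ than samples $n$. For fitting a fixed kernel, small $m$ is well justified: about $\sqrt n$ centers preserve the worst-case rate of KRR \citep{rudi15}. Tuning is a different task, since the gradient has to reveal structure that the current model cannot yet fit. Guarantees on prediction do not say whether the Nystr\"om approximation preserves this information.

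In this paper we answer that question for the gradient at initialization, in the standard model of a noisy sparse parity on the hypercube. At the usual initialization, and in the range of Theorem~\ref{thm:main}, the Nystr\"om gradient has the same detection threshold as the gradient of exact KRR on
\begin{equation}\label{eq:N}
N=\sqrt{m\,\min\{n,\,d^{\lfloor \log_d m\rfloor+1}\}}
\end{equation}
samples. Thus additional samples help only up to a point, which lies below $dm$. With polynomially fewer than $d^{\lceil2k/3\rceil-1}$ centers, the gradient misses an interaction of order $k$ all the way up to $n=d^{k-\varepsilon}$. The negative result assumes that the signal-to-noise ratio decays as a power of $d$, which may be arbitrarily small.

The obstruction comes from the initialization. With narrower initial lengthscales, the threshold depends on the product $nm$. For a signal of constant strength, $\sqrt n$ centers then suffice from $n=d^{2(k-1)/3+\varepsilon}$ on.

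Section~\ref{sec:back} describes the estimator, the objectives and earlier work. Section~\ref{sec:main} gives the threshold at the usual initialization, Section~\ref{sec:narrow} treats the narrow one, and Section~\ref{sec:concl} lists what remains open. Complete proofs are in the appendices.

\section{Background}\label{sec:back}

\subsection{Model and Hyperparameters}

We observe $y_a=f^*(x_a)+\epsilon_a$ for $a=1,\dots,n$. The $x_a$ are uniform on $\{\pm1\}^d$, the $\epsilon_a$ are standard Gaussian, and all are independent. We write $Y$ for the vector of labels, and $\chi_U(x)=\prod_{i\in U}x_i$ for $U\subseteq[d]$. The kernel is
\[
K_\theta(x,x')=\exp\Big(-\tfrac12\sum_{i=1}^d\theta_i(x_i-x'_i)^2\Big),
\]
so feature $i$ has lengthscale $\theta_i^{-1/2}$.

Following the initialization of \citet{meanti22}, the regularization parameter is $\lambda=1/n$ and the centers are a random subset of the inputs, which we take to be $x_1,\dots,x_m$. With the usual kernel matrices $K$, $K_{nm}$ and $K_{mm}$, put
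\[
\Kt=K_{nm}K_{mm}^\dagger K_{nm}^\top,\qquad R=(I+\Kt)^{-1},\qquad H=I-R .
\]
Then $H$ is the hat matrix of N-KRR, and $F=Y^\top RY$ is $n$ times its regularized empirical risk. Let $V=\Tr(K-\Kt)$ be the Nystr\"om trace error.

\subsection{Objective Functions}

Up to positive constant factors, we consider
\[
\Lp=\Tr H+(1+V)F,\qquad \Ls=F+\log\det(I+\Kt)+V,\qquad \Lz=F+\Tr H .
\]
The first is the criterion of \citet{meanti22}.\footnote{We use the form given by the proof of their bound, in which the data-fit term is twice the regularized empirical risk. In their displayed objective, the last norm term has coefficient one instead of two.} The second is the sparse Gaussian process bound of \citet{titsias09}. The third is the first without the trace error, and the two coincide when $m=n$.

A \emph{label-free criterion} is one of the form $F+\mathrm{pen}(\theta,x_1,\dots,x_n)$, where the penalty is differentiable in $\theta$ and invariant under relabeling the features. Both $\Ls$ and $\Lz$ are label-free in this sense.

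We rank the features by increasing value of $\partial\mathcal L/\partial\theta_i$. If all $\theta_i$ are initially equal, this is their order of relevance after one gradient step of any size. Let $S$ be the set of features on which $f^*$ depends, and let $d\to\infty$.
\begin{itemize}
\item The gradient \emph{detects} $S$ if the elements of $S$ take the first $|S|$ ranks with probability tending to one.
\item The gradient is \emph{blind} if, for each $i\in S$, the rank of $i$ divided by $d$ converges in law to the uniform distribution on $[0,1]$.
\end{itemize}

\subsection{Earlier Guarantees}

\paragraph{Fixed kernels}
\citet{rudi15} and \citet{burt20} bound the number of centers needed to match an exact kernel model. \citet{ghorbani21} and \citet{mei22} determine the prediction error of KRR and random features when all sizes are polynomial in $d$. For random features, the error is governed by the smaller of the sample size and the number of features. We use their separation of low and high degrees and their use of hypercontractivity. These works do not study hyperparameter gradients.

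\paragraph{Feature learning with exact kernels}
Ranking variables by derivatives with respect to scaling factors goes back at least to \citet{rakoto03}. The closest result to ours is by \citet{zhu25}, who analyze a relative of the recursive feature machine \citep{radha24}. Their derivative norm estimator is essentially the gradient of $F$ at $m=n$. They prove that $d^{k-1+\varepsilon}$ samples suffice to find interactions of order $k$ and to learn sparse functions of leap $k$, a notion due to \citet{abbe23}. They also allow the number of relevant features to grow, which we do not. \citet{zhu26} prove subspace recovery for multi-index models from the gradient outer product of exact KRR. Neither result concerns the Nystr\"om approximation.

\paragraph{Pairwise statistics}
In Section~\ref{sec:narrow} the gradient reduces to a U-statistic of the kind used for feature selection by \citet{song12}. U-statistics are known to attain sample size $d^{k/2}$ in Gaussian multi-index models \citep{damian25}. Our contribution in that section is the reduction from the Nystr\"om objectives and the resulting threshold in $n$ and $m$.

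\section{Hyperparameter Gradients of Nystr\"om KRR}\label{sec:main}

Squared distances on the hypercube concentrate at $2d$. We therefore model the median heuristic by $\theta_i=\theta_0/d$, with any constant $\theta_0>0$. Fix $k\ge3$ and $\alpha\ge0$, and let
\begin{equation}\label{eq:setting}
f^*=d^{-\alpha/2}\chi_S,\quad |S|=k,\qquad n=\lceil d^\kappa\rceil,\quad m=\lceil d^\beta\rceil,\quad 0<\beta\le\kappa .
\end{equation}
Define
\begin{equation}\label{eq:kstar}
p=\lfloor\beta\rfloor,\qquad \rho=\frac{\beta+\min\{\kappa,p+1\}}2,\qquad
k^*=\min\Big\{\rho+1+\frac p2,\ \ 3\rho+\frac12-\frac{3p}2\Big\}.
\end{equation}
The effective sample size in Eq.~\eqref{eq:N} is $N\asymp d^\rho$. Since $p=\lfloor\rho\rfloor$, the number $k^*$ is a function of $\rho$ alone. This function is continuous and increasing.

\begin{theorem}\label{thm:main}
Assume Eq.~\eqref{eq:setting} with $\kappa<k$ and non-integer $\beta<k-1$. Let $\theta_i=\theta_0/d$ for all $i$.
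\begin{enumerate}
\item[(a)] If $k+\alpha<k^*$, the gradient of $\Lz$ detects $S$.
\item[(b)] If $k+\alpha>k^*$ and $\alpha>0$, the gradient of $\Lp$ is blind. So is the gradient of every label-free criterion, including $\Ls$ and $\Lz$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof sketch.}
The matrix $R$ is a block of the inverse of a symmetric indefinite matrix that is linear in the kernel. The rows of this matrix correspond to samples and to centers. We rescale the two kinds of rows so that the inverse is bounded, and the scale that results is $N$.

All $d$ partial derivatives share a common part, which does not affect the ranking. By deleting one sample at a time we show that, in suitable units, the fluctuations around it have size
\begin{equation}\label{eq:Xi}
\Xi=N d^{-p/2-1}+\mathbf 1_{p\ge1}\,\frac{d^{(3p-1)/2}}{N}.
\end{equation}
The two terms come from the polynomials of degree $p+1$ and $p$. By deleting two samples we show that a relevant feature has an advantage of $N^2d^{-k-\alpha+o(1)}$ in the mean, up to errors below the fluctuations. Comparing the two quantities gives $k^*$.

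For (b), we compare with pure-noise labels, under which the features are exchangeable. A lower bound on the fluctuations shows that the signal changes the order of only a vanishing fraction of pairs. The full proof is in Appendix~\ref{app:main}.\qed

\begin{corollary}\label{cor:centers}
Under the assumptions of Theorem~\ref{thm:main}, let $\beta_k=\lceil 2k/3\rceil-1$.
\begin{enumerate}
\item[(i)] If $\beta<\beta_k$, the gradients in Theorem~\ref{thm:main}(b) are blind for every $\kappa\in[\beta,k)$ and every $\alpha>0$. For $k\ge4$ this covers the choice $m\asymp\sqrt n$.
\item[(ii)] If $\beta>\beta_k$ and $\kappa\ge\lceil\beta\rceil$, the gradient of $\Lz$ detects $S$ for all sufficiently small $\alpha\ge0$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i) we have $p\le\lceil2k/3\rceil-2\le(2k-4)/3$ and $\rho<p+1$, so $k^*<3p/2+2\le k$. If $m\asymp\sqrt n$ and $k\ge4$, then $\beta<k/2\le\beta_k$. In (ii) we have $\rho>p+1/2$, so $k^*>3(p+1)/2\ge k$.
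\end{proof}

\begin{remark}[Why samples stop helping]
The signal is carried by pairs consisting of a center and another sample. It relies on the coefficient of a center being correlated with the label of that center. Once degrees up to $p$ have been fitted, the other labels contribute a random term of relative size $\sqrt{n/d^{p+1}}$ to this coefficient. Beyond $n=d^{p+1}$, this term cancels the benefit of having more pairs.
\end{remark}

\begin{remark}[Exact KRR]
When $m=n$ we have $\Lp=\Lz$, so both parts of the theorem apply to $\Lp$. As $\alpha\to0$, the threshold is $n=d^{\kappa_k}$ with the following exponents.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $k=3q$ & $k=3q+1$ & $k=3q+2$\\
\midrule
samples when $m=n$, $\kappa_k$ & $2q-\frac12$ & $2q+\frac16$ & $2q+1$\\
centers when $n$ is large, $\beta_k$ & $2q-1$ & $2q$ & $2q+1$\\
\bottomrule
\end{tabular}
\end{center}
For every $k\ge3$, the exponent $\kappa_k$ is below the exponent $k-1$ of \citet{zhu25}. Moreover $\kappa_k-\beta_k\le1/2$. In the range of the theorem, additional data therefore save at most a factor $\sqrt d$ in centers, compared with running exact KRR on a subsample.
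\end{remark}

\section{A Scalable Initialization}\label{sec:narrow}

Theorem~\ref{thm:main}(b) shows that changing the label-free penalty cannot remove the need for many centers. Changing the initial lengthscale can.

\begin{theorem}\label{thm:narrow}
Assume Eq.~\eqref{eq:setting} with $0\le\alpha<\beta$, and let $\theta_i=d^{-1/2}$ for all $i$. For each of $\Lp$, $\Ls$ and $\Lz$, the gradient detects $S$ if $\kappa+\beta>k-1+2\alpha$. It is blind if $\kappa+\beta<k-1+2\alpha$ and $\alpha>0$.
\end{theorem}

The positive part extends to a learning procedure. Let $f^*=\sum_{U\subseteq S}c_U\chi_U$, where $s=|S|$ and the coefficients do not depend on $d$. The function has \emph{leap at most $k$} if, for every $\mathcal S\subsetneq S$, some $U$ with $c_U\neq0$ satisfies $1\le|U\setminus\mathcal S|\le k$.

\emph{Greedy tuning} starts from $\mathcal S=\emptyset$ and repeats the following step $s$ times on the same data. Set $\theta_i=1$ on $\mathcal S$ and $\theta_i=d^{-1/2}$ elsewhere, and add to $\mathcal S$ the feature outside it with the smallest partial derivative. Finally, fit N-KRR with $\theta_i=1$ on $\mathcal S$ and $\theta_i=0$ elsewhere.

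\begin{theorem}\label{thm:greedy}
Let $f^*$ be as above, with leap at most $k$. Let $n=\lceil d^\kappa\rceil$ and $m=\lceil d^\beta\rceil$, where $0<\beta\le\kappa$ and $\kappa+\beta>k-1$. With any of $\Lp$, $\Ls$ and $\Lz$, greedy tuning returns $\mathcal S=S$ with probability tending to one. The final estimator satisfies $\|\hat f-f^*\|_{L^2}^2=O_P(1/n)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:narrow}.

\begin{remark}[Computing the gradient]
At this initialization all partial derivatives contain a known common factor $e^{-\Theta(\sqrt d)}$, which should be removed analytically to avoid underflow. The leading terms, given in Eq.~\eqref{eq:ustat}, can then be computed for all features in $O(nmd)$ operations.
\end{remark}

\section{Conclusions}\label{sec:concl}

For sparse parities on the hypercube, we located the threshold at which the Nystr\"om hyperparameter gradient starts to identify the relevant features. At the usual initialization, samples replace centers only to a limited extent. At a narrower one, the threshold depends on their product.

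Several questions remain open. Our negative results concern the ranking at initialization, and do not exclude success after many updates of the lengthscales or the centers. We have not proved them at $\alpha=0$. Theorem~\ref{thm:main} omits integer $\beta$ and $n\ge d^k$. For $m<n$, we have not shown that $\Lp$ and $\Ls$ attain its threshold, since the term $V$ adds fluctuations of its own. All results are asymptotic, and we report no experiments.

\appendix

\section{Full Derivation of the Threshold for N-KRR}\label{app:main}

We first write N-KRR as a linear system and prove that the system is stable. Three lemmas then give an upper bound on the fluctuations of the gradient, its mean, and a lower bound on its fluctuations. Theorem~\ref{thm:main} follows from these. Linearization and deletion of rows are standard techniques for random matrices; see \citet{ky17}. The assumptions of Theorem~\ref{thm:main} are in force throughout this appendix.

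\subsection{Definitions}

\paragraph{Asymptotic notation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The relation $u\ll v$ means $|u|\le d^{-\varepsilon}v$ for some $\varepsilon>0$ and all large $d$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(d^{-D})$ for every $D$.

For a random scalar, vector or matrix $X$, we write $X\prec\xi$ or $X=O_\prec(\xi)$ if the $L^q$ norm of $\|X\|$ is $O(d^\varepsilon\xi)$ for every $q$ and every $\varepsilon>0$. Constants are uniform in all indices. Such bounds can be multiplied, and summed over any number of terms. They imply $\|X\|\le d^\varepsilon\xi$ w.o.p.\ for each $\varepsilon>0$. The converse holds when $X\prec d^{O(1)}$ and $\xi\ge d^{-O(1)}$.

\paragraph{Fourier expansion}
Let $t=\tanh(\theta_0/d)$ and $\mu_U=t^{|U|}/(1+t)^d$. Then
\[
K_\theta(x,x')=\prod_{i}\frac{1+tx_ix_i'}{1+t}=\sum_U\mu_U\chi_U(x)\chi_U(x').
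\]
We have $\sum_U\mu_U=1$ and $\sum_{U\ni i}\mu_U\le t$, and $\mu_U\asymp d^{-|U|}$ for bounded $|U|$.

Let $M=\diag(\mu_U)$ and $\phi(x)=(\chi_U(x))_U$. Let $\Phi$ have rows $\phi(x_a)^\top$, and let $\Phi_Z$ consist of its first $m$ rows. We also write $\chi_U$ for column $U$ of $\Phi$. The marks $\le$ and $>$ denote restriction to $|U|\le p$ and $|U|>p$; for example, $K^>_{nm}=\Phi_>M_>\Phi_{Z,>}^\top$.

Let $P_i$ be the coordinate projection onto $\{U:i\in U\}$. Let $\D_i$ denote differentiation with respect to $M$ in the direction $P_iM$. The product formula gives
\[
\partial_{\theta_i}K=\tfrac{1-t^2}{t}\,\D_iK-(1-t)K .
\]
The last term does not depend on $i$. Hence the features are ranked by decreasing value of $-\D_i\mathcal L$. Put
\[
W_i=-\D_iR,\qquad G_i(Y)=Y^\top W_iY=-\D_iF,\qquad\text{so that}\quad \D_i\Tr H=\Tr W_i .
\]

\paragraph{Tools}
We use four standard inequalities.
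\begin{enumerate}
\item[(T1)] Let $X$ be a function of independent samples, with values in a space of bounded dimension. If $X^{(a)}$ does not depend on sample $a$ and $X-X^{(a)}\prec\xi_a$, then $X-\E X\prec(\sum_a\xi_a^2)^{1/2}$. This is Burkholder's inequality for the Doob martingale.

\item[(T2)] Let $v_1,\dots,v_n$ be i.i.d.\ vectors with $\Sigma=\E v_1v_1^\top$. For $q\ge2$, put $\ell=(q+\log n)\|\max_a|v_a|^2\|_{L^q}$. Then $\|\sum_av_av_a^\top-n\Sigma\|$ has $L^q$ norm $O(\sqrt{n\|\Sigma\|\ell}+\ell)$. This is the moment form of the inequality of \citet{rudelson99}, obtained by symmetrization and the noncommutative Khintchine inequality in the span of the $v_a$.

\item[(T3)] Bonami's inequality \citep{od14} gives $\|\sum_Ug_U\chi_U\|_{L^q}^2\le\sum_Uq^{|U|}g_U^2$ for $q\geq2$. Suppose that $g$ is independent of a uniform point $x$, that $g_U\prec d^{O(1)}\mu_U$, and that $g\prec\xi$ with $\xi\ge d^{-O(1)}$. Then $\phi(x)^\top g\prec\xi$. Indeed, degrees up to $D$ contribute at most $q^D|g|^2$ to the sum. The others contribute $O_\prec(d^{O(1)}(qt)^D)$, which is negligible for a large constant $D$.

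\item[(T4)] A nonconstant polynomial $g$ of degree two in standard Gaussian variables satisfies $\Pr(|g|\le u\sqrt{\operatorname{Var}g})=O(\sqrt u)$, with an absolute constant \citep{cw01}.
\end{enumerate}

\paragraph{Scales}
Set
\[
\tau=\max\{1,nd^{-p-1}\},\quad N=\sqrt{nm/\tau},\quad \delta=\frac{m}{\tau N},\quad \gamma_U=N\mu_U,\quad\omega_U=\frac1{1+\gamma_U},
\]
and let $\Xi$ be as in Eq.~\eqref{eq:Xi}. Since $d^p\ll m\ll d^{p+1}$, $p\le k-2$ and $\kappa<k$, we have $\delta\le1$ and
\begin{equation}\label{eq:rel}
m\le N,\qquad N^2\le md^{p+1},\qquad N/d\le\Xi\sqrt m,\qquad\Xi\lesssim\sqrt{m/d},\qquad\sqrt n\,\gamma_S\ll\Xi .
\end{equation}

\paragraph{Linearization}
To control moments on exceptional events, we replace $K_{mm}^\dagger$ by $(K_{mm}+\eta I)^{-1}$ in the definition of $R$. Here $\eta=d^{-D_0}$ for a large constant $D_0$. We remove this modification after Lemma~\ref{lem:stab}. Define
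\[
\Psi=\begin{pmatrix}\Phi/\sqrt n&0\\0&\Phi_Z/\sqrt m\end{pmatrix},\quad
J=\begin{pmatrix}0&1\\1&-\delta\end{pmatrix},\quad
\bM=J\otimes NM,\quad A_0=\begin{pmatrix}I_n&0\\0&-\eta I_m/\tau\end{pmatrix}.
\]
Both $J$ and $J^{-1}$ are bounded. Let $A=A_0+\Psi\bM\Psi^\top$ and $B=K_{nm}^\top K_{nm}+K_{mm}+\eta I$. Then
\begin{equation}\label{eq:A}
A=\begin{pmatrix}I&K_{nm}/\sqrt\tau\\K_{nm}^\top/\sqrt\tau&-(K_{mm}+\eta I)/\tau\end{pmatrix},\qquad
A^{-1}=\begin{pmatrix}R&\sqrt\tau K_{nm}B^{-1}\\\sqrt\tau B^{-1}K_{nm}^\top&-\tau B^{-1}\end{pmatrix}.
\end{equation}
In particular, $\|A^{-1}\|\le d^{O(1)}$ always. Put
\[
Q=\Psi^\top A^{-1}\Psi,\qquad\Omega=A^{-1}\Psi\bM,\qquad C=\bM-\bM Q\bM .
\]
Each $U$ now indexes two coordinates. Let $e_U$ be the two-column matrix that selects them, and write $u_U=e_U^\top u$ and $Q_{UU'}=e_U^\top Qe_{U'}$. Note that $\|\Psi e_U\|\le1$. With $P_i$ acting on both coordinates, differentiation gives
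\begin{equation}\label{eq:der}
\D_iA^{-1}=-\Omega P_i\Psi^\top A^{-1},\qquad\D_i\Omega^\top=CP_i\Psi^\top A^{-1},\qquad\D_iC=CP_i(I-Q\bM).
\end{equation}

Every vector to which we apply (T3) has the form $Mu$ or $\bM u$ with $u_U\prec d^{O(1)}$, so the condition on its coefficients holds. Superscripts $(a)$ and $(ab)$ indicate deletion of samples, both as data and as centers, with all scales kept fixed. The estimates below hold, with the same proofs, after deleting any bounded number of samples.

\subsection{Preliminary Results on the Nystr\"om System}

\begin{lemma}[Stability]\label{lem:stab}
There is a constant $c_0>0$ such that $K_{mm}\succeq K^>_{mm}\succeq c_0I$ w.o.p. Moreover, $A^{-1}\prec1$, $\Omega\prec1$ and $C\prec1$.
\end{lemma}
\begin{proof}
For deterministic diagonal $\Lambda\succeq0$, (T2) gives
\begin{equation}\label{eq:op}
\|\Phi\Lambda^{1/2}\|^2\prec n\|\Lambda\|+\Tr\Lambda,\qquad\|\Phi_Z\Lambda^{1/2}\|^2\prec m\|\Lambda\|+\Tr\Lambda .
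\end{equation}
It also gives $\Psi_\le^\top\Psi_\le=I+o(1)$ w.o.p., because $d^p\ll m$. Taking $\Lambda=M_>$ and $\Lambda=M_>^2$, we get
\begin{equation}\label{eq:high}
K^>_{nm}\prec\sqrt\tau,\qquad K_{mm}^>\prec1,\qquad\|\Psi_>\bM_>\|^2\prec N^2\big(d^{-2p-2}+d^{-p-1}/m\big)\lesssim1 .
\end{equation}

Let $\Phi'$ consist of the $L=\binom d{p+1}$ columns of $\Phi_Z$ of degree $p+1$. The diagonal of $\Phi'\Phi'^\top$ is $LI$. Its off-diagonal part is four times the average, over uniformly random bipartitions of the rows, of the block $\Phi_1'\Phi_2'^\top$ padded with zeros. Given $\Phi'_2$, this block has i.i.d.\ rows with second moment $\Phi_2'\Phi_2'^\top\prec L$. Its entries are $O_\prec(\sqrt L)$ by Bonami's inequality. By (T2), its norm is $O_\prec(\sqrt{mL})$. Since $m\ll L$, we obtain $\Phi'\Phi'^\top\succeq LI/2$ w.o.p. Consequently
\[
K^>_{mm}\succeq c_0I,\qquad\Sigma_Z:=\Phi_ZM^2\Phi_Z^\top\succeq c_0d^{-p-1}I .
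\]

If $\tau=1$, this gives $B\succeq c_0I$. If $\tau>1$, then $m\ll n$. Condition on centers for which the last display holds. The vectors $\Sigma_Z^{-1/2}\Phi_ZM\phi(x_a)$, $a>m$, are i.i.d.\ and isotropic, and their coordinates are $O_\prec(1)$ by (T3). By (T2), $K_{nm}^\top K_{nm}\succeq n\Sigma_Z/2$ w.o.p. In both cases $B\succeq c_0\tau I/2$. Since $\|K_{nm}B^{-1}\|^2\le\|B^{-1}\|$, Eq.~\eqref{eq:A} gives $A^{-1}\prec1$.

Let $A_>=A_0+\Psi_>\bM_>\Psi_>^\top$, which is $O_\prec(1)$ by Eq.~\eqref{eq:high}. The matrix $\Pi=\Psi_\le(\Psi_\le^\top\Psi_\le)^{-1}$ exists and is bounded w.o.p. We have $\Psi_\le\bM_\le=(A-A_>)\Pi$ and $\bM_\le=\Pi^\top(A-A_>)\Pi$. Therefore
\[
\Omega_\le=(I-A^{-1}A_>)\Pi,\qquad\Omega_>=A^{-1}\Psi_>\bM_>,\qquad C_{\le\le}=\Pi^\top(A_>-A_>A^{-1}A_>)\Pi
\]
are all $O_\prec(1)$. The high-degree columns of $C=\bM-\Omega^\top\Psi\bM$ are $O_\prec(1)$ by Eq.~\eqref{eq:high} and $\|\bM_>\|\lesssim1$. Symmetry of $C$ covers the remaining block.
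\end{proof}

On the event $K_{mm}\succeq c_0I$, setting $\eta=0$ changes $A^{-1}$ and $W_i$ by at most $\eta d^{O(1)}$, with an exponent independent of $D_0$. We choose $D_0$ so that this is negligible at all scales used below. Statements that hold with probability tending to one then transfer between the two versions.

We record two consequences. By Eq.~\eqref{eq:high}, w.o.p.\ for every $\varepsilon>0$,
\begin{equation}\label{eq:Bup}
v^\top Bv\le d^\varepsilon\tau|v|^2\quad\text{for all }v\in\ker\Phi_{Z,\le}^\top .
\end{equation}
This subspace has dimension at least $m/2$, so $\Tr B^{-1}\ge d^{-\varepsilon}m/(2\tau)$. We also have $\Tr K_{mm}=m$ and $\Tr R=n-m+\Tr((K_{mm}+\eta I)B^{-1})$. Since either $m\ll n$, or $m=n$ and $\tau=1$, it follows that w.o.p.\ and in expectation
\begin{equation}\label{eq:traces}
\Tr(K_{mm}B^{-1})=d^{o(1)}m/\tau,\qquad\Tr R=d^{o(1)}n .
\end{equation}

The next lemma is the source of the scale $\Xi$.

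\begin{lemma}[Contribution of one feature]\label{lem:one}
Let $u$ be any random vector with $u_U\prec\omega_U$ for all $U$. Then $CP_iu\prec\Xi$, $\Omega P_iu\prec\Xi$ and $u^\top P_i\bM u\prec N/d$.
\end{lemma}
\begin{proof}
The last bound follows from $\sum_{U\ni i}\mu_U\le t$. For the low degrees,
\[
|P_iu_\le|^2\prec\sum_{j=1}^pd^{j-1}(d^j/N)^2\lesssim\Xi^2,
\]
and Lemma~\ref{lem:stab} applies. For the high degrees, take $\Lambda=P_iM_>$. Then $\|\Lambda\|\lesssim d^{-p-1}$, $\Tr\Lambda\le t$ and $|\Lambda^{1/2}u_>|^2\prec1/d$. By Eq.~\eqref{eq:op} and $m\ge d^p$,
\[
|\bM P_iu_>|^2+|\Psi\bM P_iu_>|^2\prec N^2\Big(d^{-p-1}+\frac1{md}\Big)\frac1d\lesssim\Xi^2 .
\]
Conclude using $\Omega=A^{-1}\Psi\bM$ and $C=\bM-\Omega^\top\Psi\bM$.
\end{proof}

For a point $x$, let $\phi_x=I_2\otimes\phi(x)$ and $r(x)=(I-Q\bM)\phi_x$.

\begin{lemma}[Evaluation at new points]\label{lem:fresh}
We have $Ce_U\prec\gamma_U$. If $x,x'$ are uniform and independent of each other and of the sample, then
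\[
r_U(x)\prec\omega_U,\qquad\phi_x^\top C\phi_{x'}\prec\sqrt m,\qquad\phi_x^\top(\D_iC)\phi_{x'}\prec\Xi,\qquad\phi_x^\top(\D_iC)\phi_x\prec\Xi\sqrt m .
\]
\end{lemma}
\begin{proof}
We have $r_U(x)^\top=\phi_x^\top(I-\bM Q)e_U$, and
\[
(I-\bM Q)e_U=e_U-\Omega^\top\Psi e_U=Ce_UJ^{-1}/\gamma_U .
\]
The middle expression is $O_\prec(1)$, so $Ce_U\prec\gamma_U$. To bound $r_U(x)$, apply (T3) to $\Omega^\top\Psi e_U$ if $\gamma_U\le1$, and to $Ce_U$ if $\gamma_U>1$.

Next, $C\phi_{x'}=\bM r(x')$ has squared norm
\[
O_\prec\Big(\sum_U\min\{1,\gamma_U\}^2\Big)=O_\prec(d^p+N^2d^{-p-1})=O_\prec(m).
\]
Also $(\D_iC)\phi_{x'}=CP_ir(x')\prec\Xi$ by Lemma~\ref{lem:one}. Apply (T3) to both. Finally, $\phi_x^\top(\D_iC)\phi_x=r(x)^\top P_i\bM r(x)\prec N/d$, and Eq.~\eqref{eq:rel} applies.
\end{proof}

\paragraph{Deleting a sample}
Put $n_a=m$ for $a\le m$ and $n_a=n$ otherwise. Then $\sum_an_a^{-1}\le2$ and $\sum_an_a^{-2}\le2/m$. The rows of $\Psi$ belonging to sample $a$ are $D_a\phi_{x_a}^\top$, where $D_a=\diag(n^{-1/2},m^{-1/2})$ for $a\le m$ and $D_a=(n^{-1/2},0)$ otherwise. Thus $\|D_a\|\le n_a^{-1/2}$.

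Let $T_a$ be the diagonal block of $A^{-1}$ belonging to sample $a$. For vectors $v,v'$, the Schur complement formula reads
\begin{gather}
T_a^{-1}=(A_0)_{aa}+D_a\phi_{x_a}^\top C^{(a)}\phi_{x_a}D_a^\top,\notag\\
v^\top A^{-1}v'-(v^\top A^{-1}v')^{(a)}=\mathrm{res}_a(v)^\top T_a\,\mathrm{res}_a(v'),\label{eq:loo}\\
\mathrm{res}_a(v)=v_a-D_a\phi_{x_a}^\top(\Omega^\top v)^{(a)}.\notag
\end{gather}
Lemmas~\ref{lem:stab} and~\ref{lem:fresh} give
\begin{equation}\label{eq:T}
T_a\prec1,\qquad\D_iT_a\prec\Xi/\sqrt{n_a},\qquad\mathrm{res}_a(\Psi e_U)=D_ar_U^{(a)}(x_a)^\top\prec\omega_U/\sqrt{n_a}.
\end{equation}

Multiplying all inputs coordinatewise by a fixed sign vector $z$ preserves their law, and leaves $A$ and $\D_iA$ unchanged. We call this translation invariance. It multiplies $Q_{UU'}$ by $\chi_U(z)\chi_{U'}(z)$, so $\E Q_{UU'}=0$ for $U\ne U'$. By (T1) and Eqs.~\eqref{eq:loo} and~\eqref{eq:T},
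\begin{equation}\label{eq:Q}
Q_{UU'}\prec\omega_U\omega_{U'}/\sqrt m\quad(U\ne U'),\qquad Q_{UU}\prec1 .
\end{equation}

\subsection{Fluctuations and Mean of the Gradient}

\begin{lemma}[Bounding the fluctuations from above]\label{lem:fluct}
Let $Y=c_1\chi_S+c_2\epsilon$ with $|c_1|,|c_2|\le1$. For every $i$, we have $G_i(Y)-\E G_i(Y)\prec\Xi$ and $\Tr W_i-\E\Tr W_i\prec\Xi$.
\end{lemma}
\begin{proof}
Let $v=(Y,0)$, so that $F=v^\top A^{-1}v$. We first show that $\Omega^\top v\prec\sqrt m$.

Since $A_0v=v$, we have $\Omega^\top v=C\xi$ with $\xi=\Psi^\top v$. By (T1), $\xi_U\prec1$ for $U\ne S$, while $\xi_S\prec\sqrt n$. Hence
\[
|\xi_\le|^2\prec d^p\le m,\qquad|\bM\xi_>|^2\prec N^2d^{-p-1}+n\gamma_S^2\lesssim m .
\]
Because $J_{11}=0$, we also have $\Psi\bM\xi_>=(0,(K^>_{nm})^\top Y/\sqrt\tau)$. Entry $b$ of $(K_{nm}^>)^\top Y$ is $\sum_aK^>(x_b,x_a)y_a$. The term $a=b$ is $O_\prec(1)$. Given $x_b$, the other terms are independent, have mean $O(\mu_S)$, and are $O_\prec(d^{-(p+1)/2})$ by (T3). The entry is therefore
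\[
O_\prec\big(1+n\mu_S+\sqrt{nd^{-p-1}}\big)=O_\prec(\sqrt\tau).
\]
Now $C\xi=C\xi_\le+\bM\xi_>-\Omega^\top\Psi\bM\xi_>\prec\sqrt m$, as claimed. By (T3), it follows that $\mathrm{res}_a(v)\prec1$.

Let $u=\Psi^\top A^{-1}v$. By (T1) and Eqs.~\eqref{eq:loo} and~\eqref{eq:T}, $u_U-\E u_U\prec\omega_U$. The mean $\E u_U$ is the first column of $c_1\sqrt n\,\E Q_{US}$. It vanishes for $U\ne S$ and is $O_\prec(\sqrt n)$ for $U=S$. Lemmas~\ref{lem:one} and~\ref{lem:fresh} give
\[
\D_i\Omega^\top v=CP_iu\prec\Xi+\sqrt n\,\gamma_S\lesssim\Xi .
\]
Thus $\D_i\mathrm{res}_a(v)\prec\Xi/\sqrt{n_a}$ by (T3). Differentiating Eq.~\eqref{eq:loo} shows that $\D_iF-\D_iF^{(a)}\prec\Xi/\sqrt{n_a}$, and (T1) proves the first claim. The second follows by Jensen's inequality, since $\Tr W_i$ is the conditional expectation of $G_i(\epsilon)$ given the inputs.
\end{proof}

By symmetry, $\Delta=\E G_i(\chi_S)-\E G_j(\chi_S)$ is the same for all $i\in S$ and $j\notin S$.

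\begin{lemma}[Advantage of a relevant feature]\label{lem:mean}
We have $\Delta=\Delta_0+\Delta_1$, where $\Delta_0=N^2d^{-k+o(1)}$ is positive and $\Delta_1\ll\Xi+N^2d^{-k}$.
\end{lemma}
\begin{proof}
For $a\ne b$, let $\Gamma_{ab}=D_a\phi_{x_a}^\top C^{(ab)}\phi_{x_b}D_b^\top$. Inverting the Schur complement of the two samples gives
\[
(A^{-1})_{ab}=-T_a^{(b)}\Gamma_{ab}T_b,\qquad T_a-T_a^{(b)}=T_a^{(b)}\Gamma_{ab}T_b\Gamma_{ab}^\top T_a^{(b)} .
\]
Each $T$ is $O_\prec(1)$, and $\Gamma_{ab}\prec\sqrt{m/(n_an_b)}$. By Lemma~\ref{lem:fresh} and Eq.~\eqref{eq:T}, applying $\D_l$ for any feature $l$ multiplies these bounds by $\Xi/\sqrt m$.

Let $\bar T_a=\E T_a$. By translation invariance, conditioning on $x_a$ changes neither $\E T_a$ nor $\E\D_lT_a$. We have $T_a-T_a^{(b)}\prec m/(n_an_b)$, so (T1), applied to the other samples, yields
\begin{equation}\label{eq:Tconc}
T_a-\bar T_a\prec\sqrt m/n_a,\qquad T_a^{(b)}-\bar T_a\prec\sqrt m/n_a .
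\end{equation}
Again $\D_l$ multiplies the bounds by $\Xi/\sqrt m$. The derivative $\D_l\bar T_a=\E\D_lT_a$ does not depend on $l$.

The diagonal of $R$ contributes equally to $\E G_i(\chi_S)$ and $\E G_j(\chi_S)$. Therefore
\[
\Delta=2\sum_{a<b}\E\Big[\chi_S(x_a)\chi_S(x_b)\,(\D_i-\D_j)\big(T_a^{(b)}\Gamma_{ab}T_b\big)_{11}\Big].
\]
Here $n_a\le n_b$, and $\sum_{a<b}(n_an_b)^{-1}\le4$. We split
\[
T_a^{(b)}\Gamma_{ab}T_b=T_a^{(b)}\Gamma_{ab}(T_b-\bar T_b)+(T_a^{(b)}-\bar T_a)\Gamma_{ab}\bar T_b+\bar T_a\Gamma_{ab}\bar T_b
\]
and treat the three terms in order, with $l\in\{i,j\}$.

\emph{First term.} Its derivative $\D_l$ is $O_\prec(\Xi\sqrt m/(n_b\sqrt{n_an_b}))$, hence $O_\prec(\Xi\sqrt m/(n_an_b))$. Take its conditional expectation given the coordinatewise product of $x_a$ and $x_b$. This is a function on the hypercube, and we need its Fourier coefficient at $S$. The function is invariant under permutations of the features that fix $l$. At least $\binom{d-1}{k-1}$ of its coefficients therefore equal the one at $S$. By Bessel's inequality, the total contribution of the first term is
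\[
O_\prec\big(\Xi\sqrt{m/d^{k-1}}\big)\ll\Xi .
\]

\emph{Second term.} Only $\Gamma_{ab}$ depends on $x_b$. Integrating it against $\chi_S(x_b)$ gives $D_a\phi_{x_a}^\top C^{(ab)}e_SD_b^\top$. We know that $Ce_S\prec\gamma_S$. By Eq.~\eqref{eq:Q} and Lemma~\ref{lem:one},
\[
\D_lCe_S=CP_l(e_S-\gamma_SQe_SJ)\prec\gamma_S(1+\gamma_S+\Xi/\sqrt m)\lesssim\gamma_S .
\]
By (T3) and Eq.~\eqref{eq:Tconc}, the total contribution is
\[
O_\prec\Big(\sum_{a<b}\frac{\sqrt m}{n_a}\frac{\gamma_S}{\sqrt{n_an_b}}\Big)=O_\prec(\sqrt n\,\gamma_S)\ll\Xi .
\]

\emph{Third term.} Derivatives falling on $\bar T_a$ or $\bar T_b$ cancel in $\D_i-\D_j$. Integrating over both points replaces $\Gamma_{ab}$ by $D_aC_{SS}^{(ab)}D_b^\top$. By Eq.~\eqref{eq:Q} and $N/(md)\lesssim1$,
\[
\D_lC_{SS}=(e_S-\gamma_SQe_SJ)^\top P_l\bM(e_S-\gamma_SQe_SJ)=\mathbf 1_{l\in S}\,\gamma_SJ+O_\prec(\gamma_S^2).
\]
Let $w_a\in\mathbb R^2$ be the first column of $D_a^\top\bar T_a$, and let $w=\sum_aw_a$. Since $w_a\prec n_a^{-1/2}$, the third term contributes
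\[
\gamma_S\,w^\top Jw+O_\prec(\gamma_S+n\gamma_S^2).
\]
The errors satisfy $\gamma_S\ll\Xi$ and $n\gamma_S^2\ll N^2d^{-k}$.

Put $h=\E\Tr(K_{mm}B^{-1})$. By Eq.~\eqref{eq:A}, $w=(\E\Tr R/\sqrt n,\ h\sqrt{\tau/m})$. Hence
\[
\Delta_0:=\gamma_S\,w^\top Jw=\mu_S\,h\,(2\,\E\Tr R-h).
\]
Since $0<h\le\E\Tr R$, Eq.~\eqref{eq:traces} gives $\Delta_0=d^{-k+o(1)}nm/\tau$, as required.
\end{proof}

\begin{lemma}[Bounding the fluctuations from below]\label{lem:frob}
For $i\ne j$ and every $\varepsilon>0$, we have $\|W_i-W_j\|_F\ge d^{-\varepsilon}\Xi$ with probability tending to one.
\end{lemma}
\begin{proof}
We may set $\eta=0$, and we let the arbitrarily small $\varepsilon$ change from line to line. Let $\ell=p+1$ if the first term of Eq.~\eqref{eq:Xi} is at least the second, and $\ell=p$ otherwise. Let $\mathcal U$ consist of the sets of size $\ell$ that contain $i$ but not $j$. Then $|\mathcal U|\asymp d^{\ell-1}\ll m$. By (T2), the matrix with columns $\chi_U$, $U\in\mathcal U$, has squared norm at most $2n$ w.o.p. Thus
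\[
\|W_i-W_j\|_F^2\ge\frac1{2n}\sum_{U\in\mathcal U}|(W_i-W_j)\chi_U|^2 .
\]
By symmetry and Markov's inequality, it suffices to prove for one $U\in\mathcal U$ that, with probability tending to one,
\begin{equation}\label{eq:goal}
|(W_i-W_j)\chi_U|/\sqrt n\ge d^{-\varepsilon}\,\Xi\,d^{-(\ell-1)/2}.
\end{equation}

By Eq.~\eqref{eq:der}, $W_l\chi_U/\sqrt n$ is the upper block of the first column of $\Omega P_lQe_U$. The blocks $Q_{U'U}$ with $U'\ne U$ contribute $O_\prec(\Xi/\sqrt m)$, by Eq.~\eqref{eq:Q} and Lemma~\ref{lem:one}. This is negligible in Eq.~\eqref{eq:goal}. What remains is the upper block $g$ of $\Omega e_U(q_1,q_2)^\top$, where $(q_1,q_2)^\top$ is the first column of $Q_{UU}$.

Let $\zeta$ be the restriction of $\chi_U$ to the centers. By Eq.~\eqref{eq:A}, the upper block of $A^{-1}\Psi e_U$ has columns
\[
\varphi=R\chi_U/\sqrt n,\qquad\psi=\sqrt{\tau/m}\,K_{nm}B^{-1}\zeta .
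\]
Therefore $q_1=\chi_U^\top\varphi/\sqrt n$, $q_2=\chi_U^\top\psi/\sqrt n$, and
\[
g=\gamma_U\big(q_2\varphi+(q_1-\delta q_2)\psi\big).
\]

\emph{Case $\ell=p+1$.} Here $\gamma_U\asymp\Xi d^{-p/2}$, so we need $|g|\ge d^{-\varepsilon}\gamma_U$.

Let $\zeta'$ be the projection of $\zeta$ onto $\ker\Phi_{Z,\le}^\top$. Since $|\Phi_{Z,\le}^\top\zeta|^2\prec md^p$, we have $|\zeta'|^2\ge m/2$ w.o.p. Moreover $K_{nm}^\top K_{nm}\succeq K_{mm}^2\succeq c_0K_{mm}$, so $K_{nm}^\top K_{nm}$ dominates a constant multiple of $B$. Cauchy--Schwarz and Eq.~\eqref{eq:Bup} give
\[
|\psi|^2\gtrsim\frac\tau m\,\zeta^\top B^{-1}\zeta\ge\frac\tau m\,\frac{|\zeta'|^4}{\zeta'^\top B\zeta'}\ge d^{-\varepsilon}.
\]
If $m=n$, then $\varphi=\psi$, $\delta=1$ and $q_1=q_2\ge|\psi|^2$. So $|g|\ge\gamma_U|\psi|^3$, which suffices.

If $m\ll n$, let $\Pi_K$ be the orthogonal projector onto the range of $K_{nm}$. It has rank at most $m$. Averaging over all sets of size $p+1$, and using symmetry and Eq.~\eqref{eq:op}, we find
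\[
\E|\Pi_K\chi_U|^2\prec m(n+d^{p+1})/d^{p+1}\ll n .
\]
Now $I-\Pi_K\preceq R\preceq I$, $\Pi_K\psi=\psi$ and $\psi\prec1$. Hence, with probability tending to one, $q_1=1-o(1)$, $q_2=o(1)$ and $|q_2|=o(|\psi|)$. As $|\varphi|\le1$, we get $|g|\ge\gamma_U|\psi|/2$.

\emph{Case $\ell=p\ge1$.} Here $N^2<d^{2p+1/2}$, which forces $\tau=1$. Also $1\ll\gamma_U$ and $1/\gamma_U\asymp\Xi d^{-(p-1)/2}$.

From $C_{UU}=(I-\gamma_UJQ_{UU})\gamma_UJ\prec1$ we obtain $Q_{UU}=J^{-1}/\gamma_U+O_\prec(\gamma_U^{-2})$. Since $\Omega\prec1$, it follows that
\[
g=\varphi+O_\prec(\gamma_U^{-2}),\qquad q_2=1/\gamma_U+O_\prec(\gamma_U^{-2}).
\]
Write $A^{-1}(\chi_U/\sqrt n,0)=(\varphi,\varphi')$. Then $|\varphi'|\ge|\zeta^\top\varphi'|/\sqrt m=|q_2|$, so it suffices to show that $|\varphi|\gtrsim|\varphi'|$.

If $m=n$, the two vectors are equal. Otherwise, the equation $\varphi+K_{nm}\varphi'=\chi_U/\sqrt n$ shows that $\varphi+K^>_{nm}\varphi'$ lies in the range of $\Phi_\le$. Because $\Psi_\le^\top\Psi_\le=I+o(1)$, restricting such a vector to the centers multiplies its norm by at most $2\sqrt{m/n}$. Thus w.o.p.
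\[
c_0|\varphi'|\le|K_{mm}^>\varphi'|\le|\varphi|+2\sqrt{m/n}\,\big(|\varphi|+d^\varepsilon|\varphi'|\big).
\]
Since $m\ll n$, the last term can be absorbed on the left.
\end{proof}

\begin{lemma}[Stability of ranks]\label{lem:rank}
Let $(s^0_j)_{j\le d}$ be exchangeable scores, let $(s_j)_{j\le d}$ be other scores, and fix $i$. Suppose that for some $\xi=\xi(d)>0$, uniformly in $j\ne i$,
\[
\Pr(|s_i^0-s_j^0|\le\xi)\to0,\qquad\Pr\big(|(s_i-s_j)-(s_i^0-s_j^0)|>\xi\big)\to0 .
\]
Then the rank of $s_i$ divided by $d$ converges in law to the uniform distribution on $[0,1]$.
\end{lemma}
\begin{proof}
With ties broken at random, the rank of $s_i^0$ is uniform. The expected number of $j$ that are tied with $i$, or whose order relative to $i$ differs between the two families, is $o(d)$.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c=d^{-\alpha/2}$, so that $Y=c\chi_S+\epsilon$. Apply Lemma~\ref{lem:fluct} to the labels $\chi_S$, $\epsilon$ and $\chi_S+\epsilon$. By polarization, the mean-zero cross term $\epsilon^\top W_i\chi_S$ is $O_\prec(\Xi)$. Hence, for a number $g_0$ independent of $i$,
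\begin{equation}\label{eq:decomp}
G_i(Y)=G_i(\epsilon)+g_0+c^2\Delta\,\mathbf 1_{i\in S}+O_\prec(c\,\Xi).
\end{equation}
The means of $G_i(\epsilon)$ and $\Tr W_i$ do not depend on $i$, and both variables fluctuate by $O_\prec(\Xi)$.

If $p\ge1$, then $N^2/\Xi\asymp d^{k^*}$. If $p=0$, then $N^2/\Xi\asymp d^{\rho+1}$ and $k^*\le\rho+1<k$. Lemma~\ref{lem:mean} therefore gives $\Xi\ll c^2\Delta$ in case (a), and $c^2\Delta\ll\Xi$ in case (b).

(a) The score $-\D_i\Lz=G_i(Y)-\Tr W_i$ equals a common value plus $c^2\Delta\mathbf 1_{i\in S}+O_\prec(\Xi)$. A union bound over the $d$ features proves detection.

(b) Now $c\ll1$. We claim that each criterion ranks the features as do scores of the form
\begin{equation}\label{eq:scores}
s_i=s_i^0+O(d^{-\varepsilon_0}\Xi)\quad\text{w.o.p.},\qquad s_i^0=G_i(\epsilon)+\pi_i .
\end{equation}
Here $\varepsilon_0>0$, and the vector $(\pi_i)$ depends only on the inputs and is equivariant under permutations of the features.

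For a label-free criterion, this is Eq.~\eqref{eq:decomp}. For $\Lp$, multiply $-\D_i\Lp$ by the positive number $\Tr R/((1+V)F)$ to obtain
\[
\frac{\Tr R}F\Big(G_i(Y)-\frac{\Tr W_i}{1+V}\Big)-\frac{\Tr R}{1+V}\,\D_iV .
\]
Since $0\preceq R\preceq I$, we have $F-\Tr R\prec cn+\sqrt n$. By Eq.~\eqref{eq:traces}, $\Tr R/F-1\ll1$ w.o.p. The bracket equals a common value plus $O_\prec(\Xi)$. Replacing $\Tr R/F$ by one thus changes the scores by a common shift and an error $\ll\Xi$. This proves Eq.~\eqref{eq:scores}.

The scores $s_i^0$ are exchangeable. Given the inputs, $s_i^0-s_j^0$ is a quadratic polynomial in $\epsilon$ with variance $2\|W_i-W_j\|_F^2$. By Lemma~\ref{lem:frob} and (T4),
\[
\Pr\big(|s_i^0-s_j^0|\le d^{-\varepsilon_0/2}\Xi\big)\to0 .
\]
Lemma~\ref{lem:rank} completes the proof.
\end{proof}

\section{Proofs for the Narrow Initialization}\label{app:narrow}

Fix a set $\mathcal S$ of bounded size, which is empty for Theorem~\ref{thm:narrow}. Let $\theta_l=1$ on $\mathcal S$ and $\theta_l=d^{-1/2}$ elsewhere. Put $t_l=\tanh\theta_l$ and $t=\tanh(d^{-1/2})$. For $i\notin\mathcal S$, define
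\begin{equation}\label{eq:ustat}
\G_i(Y)=\sum_{a\le m,\ a<b\le n}w_{ab}\,y_ay_b\,x_{ai}x_{bi}\prod_{l\ne i}(1+t_lx_{al}x_{bl}),
\end{equation}
where $w_{ab}=1/2$ if $b\le m$ and $w_{ab}=1$ otherwise. The total weight $\bar w=\sum w_{ab}$ is of order $nm$. Each product in Eq.~\eqref{eq:ustat} has bounded moments of every order, because its $q$-th moment is at most $\exp(q^2\sum_lt_l^2/2)$.

\begin{lemma}[Reduction to a pairwise statistic]\label{lem:red}
For each of $\Lp$, $\Ls$ and $\Lz$, w.o.p.\ the numbers $-\partial\mathcal L/\partial\theta_i$, $i\notin\mathcal S$, equal $\G_i(Y)+o(1)$ up to a common shift and a common positive factor.
\end{lemma}
\begin{proof}
We have $K_{aa}=1$ and $K_{ab}=\mu\prod_l(1+t_lx_{al}x_{bl})$, where $\mu=\prod_l(1+t_l)^{-1}=e^{-\Theta(\sqrt d)}$. So the off-diagonal entries and their $\theta$-derivatives are $O_\prec(\mu)$. While these entries are at most $1/(2n)$, each criterion is a smooth function of them, with second derivatives bounded by a polynomial in $n$ and $|Y|$.

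To first order in the off-diagonal entries, $\Kt=\diag(I_m,0)+O$. The matrix $O$ has entries $K_{ab}$ when $a\ne b$ and $\min\{a,b\}\le m$, and zeros elsewhere. Hence $R=R_0-R_0OR_0$ to first order, where $R_0=\diag(I_m/2,I_{n-m})$. Because $O$ has zero diagonal, $\Tr H$, $V$ and $\log\det(I+\Kt)$ have no first-order terms. Thus w.o.p.
\[
-\partial_{\theta_i}\mathcal L=c_{\mathcal L}\sum_{a\le m,\ a<b}w_{ab}\,y_ay_b\,\partial_{\theta_i}K_{ab}+O(\mu^2d^{O(1)}),
\]
with $c_{\mathcal L}=1+n-m$ for $\Lp$ and $c_{\mathcal L}=1$ otherwise. Finally,
\[
\partial_{\theta_i}K_{ab}=(1-t^2)\,\mu\,x_{ai}x_{bi}\prod_{l\ne i}(1+t_lx_{al}x_{bl})-(1-t)K_{ab},
\]
and the last term does not depend on $i$. Divide by $c_{\mathcal L}(1-t^2)\mu$.
\end{proof}

\begin{lemma}[Moments]\label{lem:mom}
Let $f^*=\sum_{U\subseteq S}c_U\chi_U$ be bounded, and write $t^U=\prod_{l\in U}t_l$. If $i\notin S$, then $\G_i(Y)\prec\sqrt{nm}$. For every $i\notin\mathcal S$,
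\[
\E\G_i(Y)=\bar w\sum_{U\ni i}c_U^2\,t^{U\setminus\{i\}},\qquad
\operatorname{Var}\G_i(Y)\lesssim nm+n^2m\Big(\sum_{U\ni i}|c_U|\,t^{U\setminus\{i\}}\Big)^2 .
\]
\end{lemma}
\begin{proof}
If $i\notin S$, condition on everything except the signs $x_{ai}$. Then $\G_i$ is a Rademacher chaos of degree two whose squared coefficients sum to $O_\prec(nm)$. Bonami's inequality gives the first claim.

Given sample $a$, an unweighted summand of Eq.~\eqref{eq:ustat} has mean $y_a\sum_{U\ni i}c_Ut^{U\setminus\{i\}}\chi_U(x_a)$. This gives the formula for the mean. It also bounds the covariance of two summands that share one sample, and there are $O(n^2m)$ such pairs. Summands that share no sample are independent, and each summand has bounded variance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
Let $c=d^{-\alpha/2}$. For $i\in S$, Lemma~\ref{lem:mom} gives
\[
\E\G_i\asymp c^2nm\,t^{k-1},\qquad\operatorname{Var}\G_i\lesssim nm+(\E\G_i)^2/(c^2m).
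\]
Since $\alpha<\beta$, we have $c^2m\to\infty$. If $\kappa+\beta>k-1+2\alpha$, then $\sqrt{nm}\ll\E\G_i$. Chebyshev's inequality on $S$, a union bound outside $S$, and Lemma~\ref{lem:red} prove detection.

Suppose now that $\kappa+\beta<k-1+2\alpha$ and $\alpha>0$. Repeat the moment calculation with $y_ay_b-\epsilon_a\epsilon_b$ in place of $y_ay_b$. The conditional means are unchanged, and each summand has second moment $O(c^2)$. So, for all $i$,
\[
\|\G_i(Y)-\G_i(\epsilon)\|_{L^2}\lesssim c\sqrt{nm}+c^2nm\,t^{k-1}\ll\sqrt{nm}.
\]
The scores $\G_i(\epsilon)$ are exchangeable. The coefficient of $\epsilon_a\epsilon_b$ in $\G_i(\epsilon)-\G_j(\epsilon)$ is
\[
w_{ab}(x_{ai}x_{bi}-x_{aj}x_{bj})\prod_{l\ne i,j}(1+t_lx_{al}x_{bl}).
\]
These coefficients are pairwise independent. Their second moments are bounded below and their fourth moments are bounded above. By Chebyshev's inequality, their squares sum to at least a constant times $nm$ with probability tending to one. Now (T4) and Lemmas~\ref{lem:rank} and~\ref{lem:red} prove blindness.
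\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Fix $\mathcal S\subsetneq S$. By the leap condition, there are a set $U$ with $c_U\ne0$ and $|U\setminus\mathcal S|\le k$, and a feature $i\in U\setminus\mathcal S$. Lemma~\ref{lem:mom} gives
\[
\E\G_i\gtrsim nm\,d^{-(k-1)/2}\gg\sqrt{nm},\qquad\operatorname{Var}\G_i\lesssim nm+(\E\G_i)^2/m .
\]
With probability tending to one, $i$ therefore outranks every feature outside $S$, and the feature added to $\mathcal S$ belongs to $S$. There are fewer than $2^s$ choices of $\mathcal S$, so this holds for all of them at once. After $s$ steps, $\mathcal S=S$.

With probability tending to one, the centers contain all $2^s$ sign patterns on $S$. The final Nystr\"om space is then the space of all functions of these $s$ features. The estimator is ridge regression in a fixed finite-dimensional space containing $f^*$, with a fixed norm and $\lambda=1/n$. Its squared error is $O_P(1/n)$.
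\end{proof}

\end{document}
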